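\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{mathrsfs}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\T}{\mathscr{T}^{(k)}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp transport thresholds for the modified memoryless spectral-scaling Broyden family on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modified memoryless spectral-scaling Broyden family of Sakai and Iiduka moves the previous gradient by a general map. This paper determines how inaccurate that map may be. We consider constant parameters $0<\phi<4$ and $0\leq\xi<1$, Li--Fukushima or Powell regularization, Wolfe steps with curvature constant $c_2$, and cost functions that are bounded below and have Lipschitz gradients. The maps are linear, nonexpansive, and exact on the search direction. We measure their error by a complex number and find an explicit stability region for it. The method converges if the errors stay in a compact subset of the region. Each error strictly outside it can cause convergence to a nonstationary point of a strongly convex function. In particular, the method converges for all such maps if and only if
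\[
\phi\leq\phi_*:=\frac{1-\xi}{2-\xi}\cdot\frac{1-c_2}{1+c_2}.
\]
The same threshold governs smooth vector transports. If the relative error is at most $\Lambda$ times the step length, an $\varepsilon$-stationary point is found in $O(\varepsilon^{-2}+\Lambda^2)$ iterations. The term $\Lambda^2$ can be deleted when $\phi<\phi_*$. It is necessary when $\phi>\phi_*$, even for isometric transports and a fixed strongly convex function on $\mathbb{R}^3$.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Quasi-Newton and conjugate gradient methods on a Riemannian manifold have to compare tangent vectors at different points \cite{absil2008}. Parallel transport is often expensive, so cheaper maps take its place. It is therefore useful to know how much error a method tolerates in these maps.

Memoryless quasi-Newton methods go back to Shanno \cite{shanno1978}. Kou and Dai \cite{kou2015} damped one term of the memoryless BFGS direction by a parameter $\xi$. Nakayama \cite{nakayama2018} did the same for the spectral-scaling Broyden family, whose parameter $\phi$ equals $1$ for the BFGS formula.

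On manifolds, Huang, Gallivan, and Absil \cite{huang2015} analyzed the Broyden family with isometric vector transports that satisfy a locking condition. Narushima et al.\ \cite{narushima2023} proved global convergence of the memoryless family with $\xi=1$ without assuming isometry. For conjugate gradient methods, Zhu and Sato \cite{zhu2020} replaced vector transport by an inverse retraction. Sato \cite{sato2022} then allowed any map that is close to the differentiated retraction on the search direction. Sakai and Iiduka \cite{sakai2023} combined Sato's maps with the parameter $\xi$ and proved that the gradients $g_k$ satisfy $\liminf_k\norm{g_k}=0$.

Sato's condition concerns only the search direction, whereas a quasi-Newton method also transports the gradient. In \cite{narushima2023,sakai2023}, the resulting error is controlled by the separate hypothesis
\begin{align}\label{eq:zbound}
\norm{z_k}\leq\overline{\nu}\norm{s_k},
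\end{align}
where $s_k$ is the transported step and $z_k$ is the regularized gradient difference. This hypothesis forces the error to vanish with the step length. Those analyses leave open whether it is needed, and how the number of iterations depends on the map.

In this paper, we answer both questions for constant $0<\phi<4$ and $0\leq\xi<1$, under Assumptions \ref{asm:f}--\ref{asm:parameters} below. In particular, the maps are linear, nonexpansive, and exact on the search direction. We describe the action of a map on the rest of the gradient by a complex number $\zeta$, with $\zeta=1$ for exact transport, and introduce an explicit function $\Psi(\zeta)$. The results are as follows (see also Table \ref{tab:results}).
\begin{itemize}
\item If $\zeta$ stays in a compact set on which $\Psi<1$, then $\sum_k\norm{g_k}^2<\infty$, without \eqref{eq:zbound} (Theorem \ref{thm:stable}). If $\Psi(\zeta)>1$, the method can converge to a nonstationary point of a strongly convex function (Theorem \ref{thm:failure}).
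\item The conclusion $\liminf_k\norm{g_k}=0$ holds for all maps in our class if and only if $\phi\leq\phi_*$. For an inverse retraction extended by zero, the condition is $\phi\leq1-c_2$ (Corollary \ref{cor:iff}). The BFGS formula violates both conditions.
\item If $|1-\zeta|$ is at most $\Lambda$ times the step length, then $O(\varepsilon^{-2}+\Lambda^2)$ iterations give $\norm{g_k}\leq\varepsilon$ (Theorem \ref{thm:upper}). The estimates in \cite{sakai2023} would give $O(\Lambda^4\varepsilon^{-2})$ for large $\Lambda$. Our term $\Lambda^2$ is optimal for every $\phi>\phi_*$ (Theorem \ref{thm:lower}).
\end{itemize}
The last lower bound uses real-analytic isometric vector transports that satisfy the locking condition. It also holds for $\xi=1$, where $\phi_*=0$. Thus a member with $\phi>0$ can have a complexity bound independent of the transport only if $\xi<1$. For the BFGS formula with exact line search, the lower bound holds with a condition number arbitrarily close to one.

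The closest earlier ideas come from the Euclidean Fletcher--Reeves method. Powell \cite{powell1977} observed that a direction almost orthogonal to the gradient tends to persist. Gilbert and Nocedal \cite{gilbert1992} showed that $|\beta_k|\leq\beta_k^{\mathrm{FR}}$ gives convergence under a strong Wolfe search, while a bound by a constant multiple of $\beta_k^{\mathrm{FR}}$ need not. Our case $\zeta=\xi=0$ with exact line search is the method $\beta_k=\phi\beta_k^{\mathrm{FR}}$, so the stability region extends this phenomenon. The counterexamples of Powell \cite{powell1984} and Diao \cite{diao2026} for Polak--Ribi\`ere and BFGS-type methods rely on nonconvexity, and the lower bounds of Criscitiello and Boumal \cite{criscitiello2023} rely on curvature. Our examples are strongly convex and flat. To steer their first step, we add a convex term that vanishes near the later iterates, a device also used by Kuruzov, Dorofeev, and Gasnikov \cite{kuruzov2026}.

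Section \ref{sec:preliminaries} fixes the setting. Section \ref{sec:method} recalls the method and derives the stability region. Section \ref{sec:analysis} proves the convergence results, Section \ref{sec:lower} shows that they are sharp, and Section \ref{sec:conclusion} lists the cases that remain open.

\begin{table}[htbp]
\caption{Earlier results and ours. The last three rows assume Assumptions \ref{asm:f}--\ref{asm:parameters}, $\phi<4$, and $\xi<1$. Convergence means $\liminf_k\norm{g_k}=0$.\label{tab:results}}
\centering
\small
\begin{tabular}{lll}
\toprule
 & map & result\\
\midrule
\cite{narushima2023} & vector transport with \eqref{eq:zbound} & convergence ($\xi=1$)\\
\cite{sakai2023} & Sato's map with \eqref{eq:zbound} & convergence ($\xi<1$)\\
\midrule
this work & arbitrary & convergence iff $\phi\leq\phi_*$\\
this work & rank one & convergence iff $\phi\leq1-c_2$\\
this work & error rate $\Lambda$ & $O(\varepsilon^{-2}+\Lambda^2)$; $\Lambda^2$ needed if $\phi>\phi_*$\\
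\bottomrule
\end{tabular}
\end{table}

\section{Mathematical preliminaries}\label{sec:preliminaries}
Let $M$ be a Riemannian manifold with a retraction $R$, and let $f:M\to\mathbb{R}$ be smooth. We omit base points from inner products and norms. Consider an iteration
\[
x_{k+1}=R_{x_k}(\alpha_k\eta_k),\qquad\alpha_k>0,\quad\eta_k\in T_{x_k}M,
\]
together with maps $\T:T_{x_k}M\to T_{x_{k+1}}M$. Write $g_k=\mathrm{grad}f(x_k)$ and $G_k=\norm{g_k}$. The iteration stops if $g_k=0$, so we consider only indices with $g_k\neq0$. Put
\[
\ell_k=\alpha_k\norm{\eta_k},\qquad e_k=\frac{\eta_k}{\norm{\eta_k}},\qquad g_k=-a_ke_k+u_k\quad(u_k\perp e_k),\qquad t_k=\frac{G_k}{a_k}.
\]
Thus $\eta_k$ is a descent direction when $a_k>0$, and $1/t_k$ is the cosine of its angle with $-g_k$. For $0<c_1<c_2<1$, the Wolfe conditions of \cite{sato2022} read
\begin{align}
f(x_{k+1})&\leq f(x_k)-c_1\ell_ka_k,\label{eq:armijo}\\
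\ip{g_{k+1}}{\T\eta_k}&\geq c_2\ip{g_k}{\eta_k}.\label{eq:wolfe}
\end{align}

\begin{assumption}\label{asm:f}
The infimum $f_*$ of $f$ is finite. There are a constant $L$ and linear isometries $P_k:T_{x_k}M\to T_{x_{k+1}}M$ with $\norm{g_{k+1}-P_kg_k}\leq L\ell_k$ for all $k$.
\end{assumption}

\begin{assumption}\label{asm:map}
Each $\T$ is linear, $\norm{\T v}\leq\norm{v}$ for all $v$, and $\T\eta_k=P_k\eta_k$.
\end{assumption}

We write $\Delta=f(x_0)-f_*$. The maps $P_k$ serve only as a reference and are never computed. In the basic example, $R$ is the exponential map, $P_k$ is parallel transport along the step, and $\norm{\mathrm{Hess}f}\leq L$. Assumption \ref{asm:map} then implies Sato's condition
\begin{align}\label{eq:sato}
\norm{\T\eta_k-\mathrm{D}R_{x_k}(\alpha_k\eta_k)[\eta_k]}\leq C\alpha_k\norm{\eta_k}^2
\end{align}
with $C=0$.

Both assumptions also hold for any retraction on a compact manifold, provided that $\T$ is linear and nonexpansive, preserves the length of $\eta_k$, and satisfies \eqref{eq:sato}. Indeed, for short steps, parallel transport along the retraction curve takes $e_k$ to within $O(\ell_k)$ of $\T e_k$, and we correct it by a plane rotation. For the other steps, any isometry taking $e_k$ to $\T e_k$ will do, because the gradient is bounded.

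Set $\bar e_k=P_ke_k$. Since $\norm{\T(e_k+tu_k)}^2\leq1+t^2\norm{u_k}^2$ for all real $t$, we have
\begin{align}\label{eq:gauss}
\T u_k\perp\bar e_k.
\end{align}

\begin{definition}
If $u_k\neq0$, the distortion at step $k$ is
\[
\zeta_k=\frac{\norm{\T u_k}}{\norm{u_k}}\,\mathrm{e}^{\mathrm{i}\omega_k}\in\mathbb{D}:=\{\zeta\in\mathbb{C}:|\zeta|\leq1,\ \mathrm{Im}\,\zeta\geq0\},
\]
where $\omega_k\in[0,\pi]$ is the angle between $\T u_k$ and $P_ku_k$. We set $\zeta_k=0$ if $\T u_k=0$. Conditions on $\zeta_k$ are void when $u_k=0$.
\end{definition}

Isometric maps have $|\zeta_k|=1$. An inverse retraction prescribes only the image $-\alpha_k^{-1}R_{x_{k+1}}^{-1}(x_k)$ of $\eta_k$. In the basic example this is $P_k\eta_k$, for steps within the injectivity radius. To apply it to $g_k$, one has to choose an extension. The extension by zero on $\eta_k^\perp$ is the rank-one map
\begin{align}\label{eq:rankone}
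\T v=\ip{v}{e_k}\bar e_k,
\end{align}
for which $\zeta_k=0$.

\section{Memoryless spectral-scaling Broyden family}\label{sec:method}
\subsection{The method of Sakai and Iiduka}
Let $s_k=\T(\alpha_k\eta_k)$ and $y_k=g_{k+1}-\T g_k$. If $\ip{s_k}{y_k}\geq\hat\nu\norm{s_k}^2$, put $z_k=y_k$. Otherwise, use one of the two rules in \cite{sakai2023}, namely Li--Fukushima regularization \cite{li2001} or Powell's damping:
\begin{align*}
z_k&=y_k+\left(\hat\nu+\max\left\{0,-\frac{\ip{s_k}{y_k}}{\norm{s_k}^2}\right\}\right)s_k,\\
z_k&=\vartheta_ky_k+(1-\vartheta_k)s_k,\qquad\vartheta_k=\frac{(1-\hat\nu)\norm{s_k}^2}{\norm{s_k}^2-\ip{s_k}{y_k}}.
\end{align*}
The method starts with $\eta_0=-g_0$ and takes steps satisfying \eqref{eq:armijo} and \eqref{eq:wolfe}. With $(g,s,z)=(g_{k+1},s_k,z_k)$, its next direction is given by
\begin{align}\label{eq:direction}
\begin{split}
\frac{\eta_{k+1}}{\gamma_k}={}&-g+\left(\phi\frac{\ip{z}{g}}{\ip{s}{z}}-\left(\frac{1}{\gamma_k\tau_k}+\phi\frac{\norm{z}^2}{\ip{s}{z}}\right)\frac{\ip{s}{g}}{\ip{s}{z}}\right)s\\
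&+\xi\left(\phi\frac{\ip{s}{g}}{\ip{s}{z}}+(1-\phi)\frac{\ip{z}{g}}{\norm{z}^2}\right)z.
\end{split}
\end{align}

\begin{assumption}\label{asm:parameters}
The numbers $\phi>0$, $\xi\in[0,1]$, and $\hat\nu\in(0,1)$ are constant. The numbers $\gamma_k\geq\underline\gamma>0$ and $\tau_k\geq\underline\tau>0$ may be chosen by any rule.
\end{assumption}

By \emph{the parameters} we mean $\phi,\xi,\hat\nu,\underline\gamma,\underline\tau,c_1,c_2$. Assumptions \ref{asm:f}--\ref{asm:parameters} are in force from now on.

\subsection{Stability region}
Set $\rho=c_2/(1-c_2)$ and $w=1+2\rho=(1+c_2)/(1-c_2)$. Define the following functions of $(p,q,r)$:
\begin{align*}
N&=\phi p(q-rp),& D&=1-\xi q^2+\phi(q-rp)(\xi q-rp),\\
A&=(1-r)|N|/D,& F&=\xi q^2+\phi(q-rp)(p-\xi q).
\end{align*}
They satisfy
\begin{align}\label{eq:identity}
D-(1-r)N=1-F.
\end{align}
For $\zeta\in\mathbb{D}$, let $p(\zeta)=|1-\zeta|$ and $q(\zeta)=\mathrm{Re}(1-\zeta)/|1-\zeta|$, with $q(1)=0$. The inequality $|\zeta|\leq1$ gives $0\leq p(\zeta)\leq2q(\zeta)\leq2$. We abbreviate $A(p(\zeta),q(\zeta),r)$ to $A(\zeta,r)$, and likewise for $N$, $D$, and $F$.

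\begin{definition}
The stability region is $\{\zeta\in\mathbb{D}:\Psi(\zeta)<1\}$, where
\[
\Psi(\zeta):=F(\zeta,-\rho)=\xi q^2+\phi(q+\rho p)(p-\xi q),\qquad p=p(\zeta),\quad q=q(\zeta).
\]
\end{definition}

For rank-one maps and for isometries, we obtain
\begin{align}\label{eq:special}
\Psi(0)=\xi+\frac{(1-\xi)\phi}{1-c_2},\qquad\Psi(\mathrm{e}^{\mathrm{i}\omega})=\bigl(\xi+(2-\xi)\phi w\bigr)\sin^2\frac{\omega}{2}.
\end{align}
For example, with $\phi=1$, $\xi=0.1$, and $c_2=0.9$, the stable rotations are those by less than about $19^\circ$. Since $0\leq q+\rho p\leq wq$ and $p-\xi q\leq(2-\xi)q$, we also have
\begin{align}\label{eq:max}
\Psi(\zeta)\leq\Psi(-1)=1+(2-\xi)w(\phi-\phi_*),\qquad\phi_*=\frac{1-\xi}{(2-\xi)w},
\end{align}
with equality only at $\zeta=-1$.

We now relate these functions to one step of the method. Suppose that $a_k>0$ and that \eqref{eq:wolfe} holds. By \eqref{eq:gauss},
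\[
\ip{y_k}{\bar e_k}=\ip{g_{k+1}}{\bar e_k}+a_k\geq(1-c_2)a_k>0.
\]
Hence, under either rule, we can write $z_k=\vartheta_k\tilde z_k$ with $\vartheta_k\in[1-\hat\nu,1]$ and
\[
\tilde z_k=y_k+\nu_ks_k,\qquad\nu_k\geq0,\qquad h_k:=\ip{\tilde z_k}{\bar e_k}\geq\hat\nu\ell_k.
\]
We take $\vartheta_k=1$ and $\nu_k=0$ when no regularization occurs. Define
\begin{gather*}
p_k=\frac{\norm{\tilde z_k}}{G_{k+1}},\qquad q_k=\frac{\ip{\tilde z_k}{g_{k+1}}}{\norm{\tilde z_k}G_{k+1}},\qquad r_k=\frac{\ip{g_{k+1}}{\bar e_k}}{h_k},\qquad\delta_k=\frac{h_k}{G_{k+1}},\\
\kappa_k=\frac{\norm{g_{k+1}-P_kg_k}}{h_k}\leq\frac{L}{\hat\nu},\qquad\mu_k=\frac{\ell_k}{\gamma_k\tau_k\vartheta_kh_k}\leq\overline\mu:=\frac{1}{\underline\gamma\,\underline\tau\,\hat\nu(1-\hat\nu)}.
\end{gather*}
Let $N_k$ and $D_k$ be the values of $N$ and $D$ at $(p_k,q_k,r_k)$.

\begin{lemma}\label{lem:step}
Suppose that $a_k>0$ and that \eqref{eq:wolfe} holds.
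\begin{enumerate}
\item[(a)] We have $-\rho\leq r_k<1$ and $a_k\leq(1-r_k)h_k$. The last inequality is an equality if $\nu_k=0$.
\item[(b)] If $D_k>0$, then $\eta_{k+1}$ is a positive multiple of $N_k\bar e_k+\delta_kv_k$, and
\begin{align}\label{eq:step}
a_{k+1}=h_k\,\frac{D_k+\mu_kr_k^2\delta_k^2}{\norm{N_k\bar e_k+\delta_kv_k}}>0,
\end{align}
where
\[
v_k=-\frac{g_{k+1}}{G_{k+1}}-\mu_kr_k\delta_k\bar e_k+\xi\bigl(\phi r_kp_k+(1-\phi)q_k\bigr)\frac{\tilde z_k}{\norm{\tilde z_k}}.
\]
\item[(c)] Let $K_1\geq1+\rho+\kappa_k$. Then $p_k\leq2+3K_1\delta_k$. If $\delta_k\leq1/(2K_1)$, then $u_k\neq0$ and
\[
\frac{G_k}{G_{k+1}}=1+O(\delta_k),\quad p_k=p(\zeta_k)+O(\delta_k),\quad p_kq_k=p(\zeta_k)q(\zeta_k)+O(\delta_k),
\]
with constants depending only on $K_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the index $k$ and write $g=g_{k+1}$ and $G=G_{k+1}$.

(a) We have $h=rh+a+\nu\ell$, so $(1-r)h=a+\nu\ell\geq a>0$. By \eqref{eq:wolfe}, $rh\geq-c_2a\geq-c_2(1-r)h$, which gives $r\geq-\rho$.

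(b) Substituting $s=\ell\bar e$ and $z=\vartheta\tilde z$ into \eqref{eq:direction} yields
\[
\frac{\eta_{k+1}}{\gamma}=-g+\left(\frac{NG^2}{h}-\mu rh\right)\bar e+\xi\left(\phi r+(1-\phi)\frac qp\right)\tilde z=\frac{G}{\delta}(N\bar e+\delta v).
\]
The inner product of this vector with $-g$ is
\[
G^2\bigl(1-rN+\mu r^2\delta^2-\xi\phi rpq-\xi(1-\phi)q^2\bigr)=G^2(D+\mu r^2\delta^2).
\]
Dividing by its norm gives \eqref{eq:step}.

(c) We have $g-Pu=(g-Pg_k)-a\bar e$ and $a\leq(1+\rho)h$. The vector $\tilde z-(Pu-\mathscr{T}u)$ has component $h$ along $\bar e$, and its part orthogonal to $\bar e$ equals that of $g-Pg_k$. Therefore,
\[
\norm{g-Pu}\leq K_1\delta G,\qquad\norm{\tilde z-(Pu-\mathscr{T}u)}\leq K_1\delta G,\qquad|G-G_k|\leq K_1\delta G.
\]
The claims follow from $\norm{Pu-\mathscr{T}u}\leq2\norm{u}$ and, for $u\neq0$, from
\[
\norm{Pu-\mathscr{T}u}=p(\zeta)\norm{u},\qquad\ip{Pu-\mathscr{T}u}{Pu}=p(\zeta)q(\zeta)\norm{u}^2.\qedhere
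\]
\end{proof}

\section{Convergence analysis}\label{sec:analysis}
Throughout this section, $\phi<4$ and $\xi<1$. Then $\chi:=\xi+\phi(1-\xi)^2/4<1$, and completing the square gives
\begin{align}\label{eq:D}
D=1-\chi q^2+\phi\left(rp-\frac{1+\xi}{2}q\right)^2\geq1-\chi\qquad(|q|\leq1).
\end{align}
By Lemma \ref{lem:step}(b) and induction, every $\eta_k$ is a descent direction. Condition \eqref{eq:wolfe} gives $(1-c_2)a_k\leq\ip{g_{k+1}-P_kg_k}{\bar e_k}\leq L\ell_k$. With \eqref{eq:armijo}, we obtain the usual Zoutendijk estimate
\begin{align}\label{eq:zoutendijk}
f(x_k)-f(x_{k+1})\geq\frac{c_1(1-c_2)}{L}a_k^2.
\end{align}
It remains to bound $a_k$ from below. We first show that the single value $r=-\rho$ decides whether $A\leq1$ for all Wolfe steps.

\begin{lemma}\label{lem:region}
Let $\zeta\in\mathbb{D}$, $\Psi(\zeta)\leq1$, and $r\in[-\rho,1]$. Then $A(\zeta,r)\leq1$, with equality only if $\Psi(\zeta)=1$ and $r=-\rho$.
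\end{lemma}
\begin{proof}
The function $F$ is affine in $r$. We have $F(\zeta,-\rho)=\Psi(\zeta)$, and $F(\zeta,1)=1-D(\zeta,1)<1$ by \eqref{eq:identity}. Thus $F(\zeta,r)\leq1$, with equality only in the stated case. If $N\geq0$, the claim follows from \eqref{eq:identity}.

If $N<0$, then $0<q<rp\leq p\leq2q$. In this case $D\geq1-\xi q^2$, and
\[
(1-r)|N|=\phi(p-rp)(rp-q)\leq\frac{\phi(p-q)^2}{4}<\phi q(p-\xi q)\leq\Psi(\zeta)-\xi q^2\leq D.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:angle}
There is a constant $K_2$, depending only on $L$ and the parameters, such that
\begin{align}\label{eq:crude}
\frac{1}{a_{k+1}}\leq K_2\left(\frac{1}{h_k}+\frac{1}{G_{k+1}}\right),\qquad\text{i.e.,}\qquad t_{k+1}\leq K_2\left(\frac{1}{\delta_k}+1\right).
\end{align}
For each compact subset $Z$ of the stability region, there is $\delta_*>0$, depending only on $Z$, $L$, and the parameters, such that
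\[
\delta_k\leq\delta_*\ \text{ and }\ \zeta_k\in Z\quad\Longrightarrow\quad a_{k+1}\geq a_k\ \text{ and }\ t_{k+1}\leq t_k.
\]
\end{proposition}
\begin{proof}
We use Lemma \ref{lem:step} with $K_1=1+\rho+L/\hat\nu$. Since $|r_k|\delta_k\leq1$, we have $\norm{v_k}\leq4+\overline\mu+\phi|r_k|p_k$. Thus $\norm{v_k}$ and $|N_k|/p_k$ grow at most linearly in $|r_k|p_k$. By \eqref{eq:D}, there is a constant $K_0$ with $\norm{v_k}\leq K_0D_k$ and $|N_k|\leq K_0p_kD_k$. Formula \eqref{eq:step} now gives
\[
\frac{h_k}{a_{k+1}}\leq\frac{|N_k|}{D_k}+K_0\delta_k\leq K_0\bigl(2+(3K_1+1)\delta_k\bigr),
\]
which proves \eqref{eq:crude}.

Regarded as a function of $(p,pq,r)$, the function $A$ is continuous on the set $|pq|\leq p$. This includes $p=0$, where $A=O(p)$ by \eqref{eq:D}. Hence the first inequality above and Lemma \ref{lem:step}(a), (c) give
\begin{align}\label{eq:ratio}
\frac{a_k}{a_{k+1}}\leq A(p_k,q_k,r_k)+O(\delta_k)=A(\zeta_k,r_k)+o(1),
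\end{align}
uniformly as $\delta_k\to0$. By Lemma \ref{lem:region}, the maximum of $A$ on $Z\times[-\rho,1]$ is less than one. Since $t_{k+1}/t_k=(1+O(\delta_k))a_k/a_{k+1}$, any sufficiently small $\delta_*\leq1/(2K_1)$ works.
\end{proof}

\begin{theorem}\label{thm:stable}
Suppose that Assumptions \ref{asm:f}--\ref{asm:parameters} hold, $\phi<4$, and $\xi<1$. Suppose that all $\zeta_k$ lie in a compact subset $Z$ of the stability region. Then
\[
f(x_k)-f(x_{k+1})\geq\frac{G_k^2}{K}\quad\text{for all }k,\qquad\text{and so}\qquad\sum_kG_k^2\leq K\Delta,
\]
where $K$ depends only on $Z$, $L$, and the parameters. If $\phi<\phi_*$, one can take $Z=\mathbb{D}$.
\end{theorem}
\begin{proof}
We have $t_0=1$. By Proposition \ref{prop:angle}, $t_{k+1}\leq\max\{t_k,K_2(1+1/\delta_*)\}$. Thus $t_k$ is bounded by a constant, and \eqref{eq:zoutendijk} gives the inequalities. The last statement follows from \eqref{eq:max}.
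\end{proof}

In particular, $G_k\to0$, and the method has the $O(\varepsilon^{-2})$ complexity known for Riemannian gradient descent \cite{boumal2019}. It converges linearly under the Polyak--{\L}ojasiewicz inequality
\begin{align}\label{eq:PL}
\norm{\mathrm{grad}f(x)}^2\geq2m(f(x)-f_*)\qquad(m>0).
\end{align}
Next, we consider maps whose error vanishes with the step length.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{asm:f}--\ref{asm:parameters} hold, $\phi<4$, and $\xi<1$. Suppose that $|1-\zeta_k|\leq\Lambda\ell_k$ for all $k$, where $\Lambda>0$. Then, for every $\varepsilon>0$, we have $G_k\leq\varepsilon$ for some
\[
k\leq K\Delta(\varepsilon^{-2}+\Lambda^2).
\]
If \eqref{eq:PL} holds and $\varepsilon<\Delta$, then $f(x_k)-f_*\leq\varepsilon$ for some
\[
k\leq1+K\bigl(\Lambda^2\Delta+m^{-1}\log(\Delta/\varepsilon)\bigr).
\]
Here, $K$ depends only on $L$ and the parameters.
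\end{theorem}
\begin{proof}
Let $p_*=(1-\xi)/(2\phi w)$. Since $\Psi(\zeta)\leq\xi+\phi w\,p(\zeta)$, the set $Z=\{\zeta\in\mathbb{D}:p(\zeta)\leq p_*\}$ lies in the stability region. Proposition \ref{prop:angle} leaves three cases.
\begin{itemize}
\item If $\delta_k>\delta_*$, then $a_{k+1}\geq G_{k+1}/(K_2(1+1/\delta_*))$.
\item If $\delta_k\leq\delta_*$ and $\zeta_k\in Z$, then $a_{k+1}\geq a_k$.
\item If $\delta_k\leq\delta_*$ and $\zeta_k\notin Z$, then $a_{k+1}\geq h_k/(K_2(1+\delta_*))$ and $h_k\geq\hat\nu\ell_k\geq\hat\nu p_*/\Lambda$.
\end{itemize}
Since $a_0=G_0$, induction shows that $a_k$ is at least a constant times $\min\{G_0,\dots,G_k,1/\Lambda\}$. By \eqref{eq:zoutendijk},
\[
f(x_k)-f(x_{k+1})\geq K^{-1}\min\{G_0^2,\dots,G_k^2,\Lambda^{-2}\}.
\]
Summing proves the first claim. Under \eqref{eq:PL}, we have $G_j^2\geq2m(f(x_k)-f_*)$ for $j\leq k$. Hence each step either lowers $f$ by at least $1/(K\Lambda^2)$ or multiplies $f-f_*$ by at most $\mathrm{e}^{-2m/K}$. Counting the steps of each kind proves the second claim.
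\end{proof}

Finally, we treat the two boundary cases that are needed for exact characterizations.

\begin{theorem}\label{thm:boundary}
Suppose that Assumptions \ref{asm:f}--\ref{asm:parameters} hold and $\xi<1$. Suppose that either (i) $\phi=\phi_*$, or (ii) $\phi=1-c_2$ and the maps are given by \eqref{eq:rankone}. Then the method stops at a stationary point, or $\liminf_kG_k=0$.
\end{theorem}
\begin{proof}
Suppose that $\inf_kG_k>0$. By \eqref{eq:zoutendijk}, $\sum_ka_k^2<\infty$, and so $\sum_kt_k^{-2}<\infty$. Then \eqref{eq:crude} gives $\sum_k\delta_k^2<\infty$. Put $\Gamma_k=G_k^2/G_{k+1}^2-1=O(\delta_k)$. We claim that, for some constant $\beta\geq0$ and all large $k$,
\begin{align}\label{eq:telescope}
a_k/a_{k+1}\leq1+\beta\Gamma_k+O(\delta_k^2).
\end{align}
This implies $\log(a_k/a_{k+1})\leq2\beta\log(G_k/G_{k+1})+O(\delta_k^2)$. Summing and using $\inf_kG_k>0$, we obtain $\inf_ka_k>0$, a contradiction.

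To prove \eqref{eq:telescope}, put $(Z,\zeta_*)=(\mathbb{D},-1)$ in case (i) and $(Z,\zeta_*)=(\{0\},0)$ in case (ii). By Lemma \ref{lem:region}, \eqref{eq:special}, and \eqref{eq:max}, we have $A<1$ on $Z\times[-\rho,1]$ except at $(\zeta_*,-\rho)$. Let $U$ be a small fixed neighborhood of $(p(\zeta_*),1,-\rho)$. For large $k$ with $(p_k,q_k,r_k)\notin U$, Lemma \ref{lem:step}(c) keeps $(\zeta_k,r_k)$ away from $(\zeta_*,-\rho)$. Then \eqref{eq:ratio} bounds $a_k/a_{k+1}$ by a constant less than one, and \eqref{eq:telescope} holds.

Now let $(p_k,q_k,r_k)\in U$. Then $N_k$ and $p_k$ are bounded below by positive constants, $v_k$ is bounded, and $\ip{v_k}{\bar e_k}=O(\delta_k)$. Thus $\norm{N_k\bar e_k+\delta_kv_k}=N_k+O(\delta_k^2)$, and Lemma \ref{lem:step} gives
\[
a_k/a_{k+1}\leq A(p_k,q_k,r_k)+O(\delta_k^2).
\]
We also have the orthogonal decomposition
\begin{align}\label{eq:zminusg}
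\tilde z_k-g_{k+1}=(1-r_k)h_k\bar e_k-\T u_k.
\end{align}

In case (ii), $\T u_k=0$. Since $\ip{g_{k+1}}{\bar e_k}=r_kh_k$, both $p_k$ and $q_k$ equal $1+O(\delta_k^2)$. Lemma \ref{lem:region} at $\zeta=0$ gives \eqref{eq:telescope} with $\beta=0$.

In case (i), put $J=p^2-2pq$ and use $(J,q,r)$ as coordinates near $(p,q,r)=(2,1,-\rho)$. Taking squared norms in \eqref{eq:zminusg} gives $J_k\leq\Gamma_k+O(\delta_k^2)$. On $J=0$, we have $F=q^2(\xi+\phi(2-\xi)(1-2r))$. Hence, at $(J,q,r)=(0,1,-\rho)$,
\[
F=1,\qquad\partial_qF=2,\qquad\partial_rF=-2\phi(2-\xi),\qquad\partial_JF=\tfrac{\phi}{2}\bigl(\rho(2-\xi)+w\bigr).
\]
By \eqref{eq:identity}, $A=1+(F-1)/D$ near this point. We may therefore take $U$ to be a coordinate box on which $A$ increases in $J$ and $q$ and decreases in $r$. Replace $q_k$ by $1$, $r_k$ by $-\rho$, and $J_k$ by its upper bound. Taylor's formula gives \eqref{eq:telescope} with $\beta=\partial_JF/D>0$.
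\end{proof}

\section{Counterexamples and lower bounds}\label{sec:lower}
In this section, all $\phi>0$ and $\xi\in[0,1]$ are allowed. We take $M=\mathbb{R}^3$, $R_x(\eta)=x+\eta$, and $P_k=I$. Let $\mathcal{F}_L$ be the set of $C^\infty$ functions with $I\preceq\nabla^2f\preceq LI$, and let $\mathcal{F}=\bigcup_L\mathcal{F}_L$. We use the unique step size with
\begin{align}\label{eq:rule}
\ip{g_{k+1}}{\eta_k}=c_2\ip{g_k}{\eta_k}.
\end{align}
By convexity, it lowers $f$ by at least $c_2\ell_ka_k$, so it satisfies even the strong Wolfe conditions. In Lemma \ref{lem:asymptotic} and Proposition \ref{prop:trap}, we also allow $c_2=0$, which is the exact line search. This is possible because Lemma \ref{lem:step} does not use \eqref{eq:armijo}.

For $f\in\mathcal{F}_L$, \eqref{eq:gauss} gives $\ip{s_k}{y_k}=\ip{s_k}{g_{k+1}-g_k}\geq\norm{s_k}^2$. Thus no regularization occurs, and
\begin{align}\label{eq:convex}
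r_k=-\rho,\qquad h_k=(1-c_2)a_k,\qquad\ell_k\leq h_k\leq L\ell_k,\qquad\kappa_k\leq L.
\end{align}
For every $\zeta\in\mathbb{D}$, we have
\begin{align}\label{eq:positive}
N(\zeta,-\rho)\geq\frac{\phi}{2}p(\zeta)^2,\qquad D(\zeta,-\rho)\geq1-\xi q^2+\phi\xi q^2\geq\min\{1,\phi\}.
\end{align}
By \eqref{eq:identity}, it follows that $A(\zeta,-\rho)>1$ if and only if $\Psi(\zeta)>1$.

\begin{lemma}\label{lem:asymptotic}
Let $\overline\kappa,\underline p>0$. There are constants $T>1$ and $K_3$, depending only on $\overline\kappa$, $\underline p$, and the parameters, with the following property. Suppose that $f\in\mathcal{F}$, \eqref{eq:rule} holds, $t_k\geq T$, $\kappa_k\leq\overline\kappa$, and $p(\zeta_k)\geq\underline p$. Then $a_{k+1}>0$ and
\[
\left|A(\zeta_k,-\rho)\frac{a_{k+1}}{a_k}-1\right|\leq\frac{K_3}{t_k},\qquad\norm{e_{k+1}-e_k}\leq\frac{K_3}{t_k}.
\]
\end{lemma}
\begin{proof}
For large $T$, we have $G_{k+1}\geq G_k-\overline\kappa a_k\geq G_k/2$, so $\delta_k\leq2/t_k$. By Lemma \ref{lem:step}(c), $(p_k,q_k)=(p(\zeta_k),q(\zeta_k))+O(\delta_k)$. By \eqref{eq:positive}, $N_k$ and $D_k$ are therefore bounded below by positive constants. Since $v_k$ is bounded and $a_k=(1+\rho)h_k$, both estimates follow from Lemma \ref{lem:step}(b).
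\end{proof}

\subsection{Convergence to a nonstationary point}
Lemma \ref{lem:asymptotic} needs a large $t_k$, whereas the method starts with $t_0=1$. The following construction makes $t_1$ large. It then keeps the iterates in a region where $\kappa_k=1$.

\begin{proposition}\label{prop:construction}
Let $c_2\in(0,1)$, and let $Z\subset\mathbb{D}$ be a nonempty compact set on which $\Psi>1$. There are $f\in\mathcal{F}$, $x_0\in\mathbb{R}^3$, and constants $b>0$ and $0<\sigma_-<\sigma_+<1$ with the following property. In every run with steps \eqref{eq:rule}, and for every $n\geq1$ such that $\zeta_1,\dots,\zeta_{n-1}\in Z$,
\[
G_n\geq\tfrac12,\qquad u_n\neq0,\qquad b^{-1}\sigma_-^n\leq a_n\leq b\,\sigma_+^n.
\]
\end{proposition}
\begin{proof}
Let $d\in(0,1)$ be small. The constants in the $O$-terms below depend only on $Z$ and the parameters. Put $\bar c=(1+c_2)/2$ and $S=12/((1-\bar c)d)$. Choose a smooth function $\psi$ with $\psi(t)=t^2/2$ for $t\geq-\bar cd$. To the left of $-\bar cd$, let $\psi''$ decrease to a positive constant, in such a way that
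\[
\int_{-S}^{-\bar cd}\psi''(t)\,\mathrm{d}t\leq\frac{(1-\bar c)d}{2}.
\]
Then $\beta:=d+\psi'(-S)$ satisfies $6/S\leq\beta<1$. Let $H$ be a smooth convex function with bounded second derivative, $H=0$ on $(-\infty,-1]$, and $H'(0)=1$. With $\lambda=1/\min\psi''\geq1$, define
\[
f(x)=\lambda\left(\psi(x^{(1)})+\frac{(x^{(2)})^2+(x^{(3)})^2}{2}+H\bigl(1-x^{(2)}-\beta(x^{(1)}+S)\bigr)\right).
\]
Then $f\in\mathcal{F}$. The argument of $H$ is less than $-1$ when $\norm{x}\leq2$, so
\[
\nabla f(x)=\lambda x\qquad\text{on}\quad B:=\{x:\norm{x}\leq2,\ x^{(1)}\geq-\bar cd\}.
\]

Take $x_0=(-S,1,0)$. Then $g_0=(-\lambda d,0,0)$ and $e_0=(1,0,0)$. The point $(-c_2d,1,0)\in B$ satisfies \eqref{eq:rule}, so it is $x_1$. Since $u_0=0$, we have $y_0=g_1-g_0$ for every map. From $G_0=\lambda d$ and $G_1\geq\lambda$, we get $\delta_0\leq d$ and $p_0,q_0=1+O(d)$. Lemma \ref{lem:step}(b) and \eqref{eq:positive} at $\zeta=0$ give
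\begin{align}\label{eq:first}
\frac{a_1}{\lambda}=\frac{(1+O(d))\,d}{A(0,-\rho)},\qquad\norm{e_1-e_0}=O(d).
\end{align}

Note that $1\notin Z$, because $\Psi(1)=0$. Choose $\sigma_\pm$ with $0<\sigma_-<1/A(\zeta,-\rho)<\sigma_+<1$ on $Z$. Take $T$ and $K_3$ from Lemma \ref{lem:asymptotic} with $\overline\kappa=1$ and $\underline p=\min_Zp$. Suppose inductively that, for $1\leq k<n$,
\begin{align}\label{eq:induction}
\ell_k=\frac{(1-c_2)a_k}{\lambda},\qquad\sigma_-\leq\frac{a_{k+1}}{a_k}\leq\sigma_+,\qquad\norm{e_{k+1}-e_k}\leq\frac{2K_3a_k}{\lambda}.
\end{align}
Then $\sum_{k=1}^na_k/\lambda=O(d)$ and $\norm{e_k-e_0}=O(d)$ for $k\leq n$, uniformly in $n$. For small $d$, all these directions have a positive first coordinate. Hence $x_n$ and $x_n+(1-c_2)(a_n/\lambda)e_n$ lie in $B$, within $O(d)$ of $x_1$. The second point satisfies \eqref{eq:rule}, so it is $x_{n+1}$. It follows that
\[
\kappa_n=1,\qquad G_n\geq\lambda/2,\qquad1/t_n\leq2a_n/\lambda=O(d).
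\]
In particular, $u_n\neq0$. If $\zeta_n\in Z$, Lemma \ref{lem:asymptotic} gives \eqref{eq:induction} for $k=n$, provided that $d$ is below a bound independent of $n$. Fixing such a $d$, we obtain the result from \eqref{eq:first} and \eqref{eq:induction}.
\end{proof}

\begin{theorem}\label{thm:failure}
Suppose that Assumption \ref{asm:parameters} holds and $0<c_1<c_2<1$. Let $\zeta\in\mathbb{D}$ satisfy $\Psi(\zeta)>1$, and let
\[
\T v=\ip{v}{e_k}e_k+(\mathrm{Re}\,\zeta)\bigl(v-\ip{v}{e_k}e_k\bigr)+(\mathrm{Im}\,\zeta)\,e_k\times v.
\]
There are $f\in\mathcal{F}$ and $x_0\in\mathbb{R}^3$ such that the method with the strong Wolfe steps \eqref{eq:rule} converges to a point $x_\infty$ with $\nabla f(x_\infty)\neq0$.
\end{theorem}
\begin{proof}
These maps satisfy Assumption \ref{asm:map} and have distortion $\zeta$. Apply Proposition \ref{prop:construction} with $Z=\{\zeta\}$. Then $\sum_k\ell_k\leq\sum_ka_k<\infty$, while $G_k\geq1/2$ for all $k\geq1$.
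\end{proof}

In this example, \eqref{eq:sato} holds with $C=0$ and the gradients $g_k$ are bounded. If we take $\phi=1$, $\xi<1$, $\gamma_k=\tau_k=1$, and $\zeta\in\{0,-1\}$, then every hypothesis of \cite[Theorem 2]{sakai2023} holds except \eqref{eq:zbound}. Thus \eqref{eq:zbound} cannot be deleted from that theorem, and the two regularizations do not guarantee it for general maps.

\begin{corollary}\label{cor:iff}
Suppose that Assumption \ref{asm:parameters} holds and $\xi<1$. Say that the method converges for a class of maps if $\liminf_kG_k=0$ in every infinite run that uses maps of this class and satisfies Assumptions \ref{asm:f} and \ref{asm:map}.
\begin{enumerate}
\item[(a)] The method converges for the class of all maps if and only if $\phi\leq\phi_*$. The same is true for the class of isometric maps.
\item[(b)] It converges for the rank-one maps \eqref{eq:rankone} if and only if $\phi\leq1-c_2$.
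\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:special} and \eqref{eq:max}, sufficiency follows from Theorems \ref{thm:stable} and \ref{thm:boundary}. Necessity is Theorem \ref{thm:failure} with $\zeta=-1$ and $\zeta=0$, respectively.
\end{proof}

\subsection{Smooth isometric vector transports}
For $\eta\in\mathbb{R}^3$, let $[\eta]$ be the matrix of $v\mapsto\eta\times v$. For $\Lambda>0$, consider the Cayley transform
\begin{align}\label{eq:cayley}
\mathcal{T}^\Lambda_\eta=\left(I-\tfrac{\Lambda}{2}[\eta]\right)^{-1}\left(I+\tfrac{\Lambda}{2}[\eta]\right),\qquad\T=\mathcal{T}^\Lambda_{\alpha_k\eta_k}.
\end{align}
It is the rotation about $\eta$ by the angle $2\arctan(\Lambda\norm{\eta}/2)$. To first order, it is the parallel transport of Cartan's connection with torsion \cite{cartan1922}. It is a real-analytic isometric vector transport, and it satisfies the locking condition $\mathcal{T}^\Lambda_\eta\eta=\mathrm{D}R_x(\eta)[\eta]$.

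With $X_k=\Lambda\ell_k/2$, we have
\[
p(\zeta_k)=2q(\zeta_k)=\frac{2X_k}{\sqrt{1+X_k^2}}\leq\Lambda\ell_k,
\]
which is the hypothesis on the maps in Theorem \ref{thm:upper}. For $p=2q$ and $r=-\rho$, we have $(1-r)N=\phi w(1+w)q^2$ and $D=1-\xi q^2+\phi w(w-1+\xi)q^2$. Since $q(\zeta_k)^{-2}=1+X_k^{-2}$, it follows that
\begin{align}\label{eq:heron}
\frac{1}{A(\zeta_k,-\rho)}=\beta_0+\frac{\beta_1}{X_k^2},\qquad\beta_0=\frac{1}{A(-1,-\rho)},\quad\beta_1=\frac{1}{\phi w(1+w)}.
\end{align}
If $\phi>\phi_*$, then $0<\beta_0<1$. In that case, long steps decrease $a_k$ and very short steps increase it. The next proposition shows that $a_k$ becomes trapped at order $1/\Lambda$, on every function in $\mathcal{F}$.

\begin{proposition}\label{prop:trap}
Let $c_2\in[0,1)$, $\phi>\phi_*$, $f\in\mathcal{F}_L$, and $E>0$. There are $\bar a,Y_-,c>0$ such that the following holds for all sufficiently large $\Lambda$. If a run with \eqref{eq:rule} and \eqref{eq:cayley} reaches an index $j$ with
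\[
f(x_j)-f_*\geq E,\qquad Y_-/\Lambda\leq a_j\leq\bar a,
\]
then $f(x_k)-f_*\geq E/2$ for all $k\leq j+c\Lambda^2$.
\end{proposition}
\begin{proof}
Put $Y_k=\Lambda a_k$. By \eqref{eq:convex}, $(1-c_2)Y_k/(2L)\leq X_k\leq Y_k/2$. With $\beta_2=4\beta_1L^2/(1-c_2)^2$, formula \eqref{eq:heron} gives
\begin{align}\label{eq:sandwich}
4\sqrt{\beta_0\beta_1}\leq\beta_0Y_k+\frac{4\beta_1}{Y_k}\leq\frac{Y_k}{A(\zeta_k,-\rho)}\leq\beta_0Y_k+\frac{\beta_2}{Y_k}.
\end{align}
Set $Y_-=2\sqrt{\beta_0\beta_1}$, $\sigma=(1+\beta_0)/2$, and $Y_+=2\beta_2/((1-\sigma)Y_-)$.

Suppose that $f(x_k)-f_*\geq E/2$, $Y_k\geq Y_-$, and $a_k\leq2\bar a$. Strong convexity gives $G_k^2\geq E$, so $t_k\geq\sqrt{E}/(2\bar a)$. Moreover, $p(\zeta_k)$ has a positive lower bound independent of $\Lambda$. Choose $\bar a$ so small that Lemma \ref{lem:asymptotic} applies with $\overline\kappa=L$ and $K_3/t_k\leq\min\{1/2,\sigma/\beta_0-1\}$. Then \eqref{eq:sandwich} yields
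\[
Y_-\leq Y_{k+1}\leq\sigma Y_k+(1-\sigma)Y_+.
\]
Let $\Lambda\geq Y_+/\bar a$. By induction, as long as $f(x_k)-f_*\geq E/2$, we have
\[
Y_-/\Lambda\leq a_k\leq\sigma^{k-j}\bar a+Y_+/\Lambda\leq2\bar a.
\]
By convexity and \eqref{eq:convex}, step $k$ lowers $f$ by at most $a_k\ell_k\leq a_k^2$. Hence $n$ such steps lower $f$ by at most
\[
\frac{2\bar a^2}{1-\sigma^2}+\frac{2nY_+^2}{\Lambda^2}.
\]
We may assume that $\bar a$ was chosen so that the first term is at most $E/4$. The second is at most $E/4$ for $n\leq c\Lambda^2$, where $c=E/(8Y_+^2)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that Assumption \ref{asm:parameters} holds and that the method uses the vector transport \eqref{eq:cayley}. Consider either of the following cases:
\begin{enumerate}
\item[(i)] $0<c_1<c_2<1$, $\phi>\phi_*$, and the steps are the strong Wolfe steps \eqref{eq:rule};
\item[(ii)] $\phi=1$, and the line search is exact.
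\end{enumerate}
There are $f\in\mathcal{F}$, $x_0\in\mathbb{R}^3$, and $c>0$, all independent of $\Lambda$, such that, for all sufficiently large $\Lambda$,
\[
f(x_k)-f_*\geq c\quad\text{and}\quad G_k\geq c\qquad\text{for all }k\leq c\Lambda^2.
\]
In case (ii), one can take $f\in\mathcal{F}_L$ for any prescribed $L>1$.
\end{theorem}
\begin{proof}
Since $G_k^2\geq2(f(x_k)-f_*)$, it suffices to reach the situation of Proposition \ref{prop:trap}.

(i) By \eqref{eq:max}, $\Psi>1$ on a compact neighborhood $Z$ of $-1$ in $\mathbb{D}$. Take $f\in\mathcal{F}_L$ and $x_0$ from Proposition \ref{prop:construction}, and take $\bar a$ from Proposition \ref{prop:trap} with $E=1/(8L)$. Fix $j\geq1$ with $b\sigma_+^j\leq\bar a$. If $1\leq k\leq j$ and $\zeta_1,\dots,\zeta_{k-1}\in Z$, then
\[
\ell_k\geq(1-c_2)\sigma_-^j/(bL).
\]
For large $\Lambda$, the rotation angle is therefore close enough to $\pi$ that $\zeta_k\in Z$. By induction, $b^{-1}\sigma_-^j\leq a_j\leq\bar a$ and $f(x_j)-f_*\geq G_j^2/(2L)\geq E$. Thus Proposition \ref{prop:trap} applies for large $\Lambda$.

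(ii) Choose a smooth $H$ with $H=0$ on $(-\infty,1]$, $0\leq H''\leq L-1$, and $H'(2)>0$. Let
\[
f(x)=\tfrac12\norm{x}^2+H(x^{(1)}),\qquad x_0=(2,\tfrac12,0).
\]
The first search line has direction $(2+H'(2),\frac12,0)$. It misses the origin and crosses the plane $x^{(1)}=0$ inside the unit ball. Since $f\geq\frac12\norm{\cdot}^2$, with equality on that ball, $x_1\neq0$ is the point of this line closest to the origin. For the same reason, $g_k=x_k$ and $x_{k+1}=u_k$ for all $k\geq1$.

For $\phi=1$ and exact steps, \eqref{eq:direction} reduces to
\begin{align}\label{eq:HS}
\eta_{k+1}/\gamma_k=-g_{k+1}+\frac{\ip{y_k}{g_{k+1}}}{a_k}e_k,\qquad g_{k+1}\perp e_k.
\end{align}
Let $\theta_k$ be the angle between $\eta_k$ and $-g_k$. Then $\tan\theta_1=G_1/G_0>0$, independently of $\Lambda$. For $k\geq1$, we have $\ip{y_k}{g_{k+1}}=(1-\cos\omega_k)\norm{u_k}^2$, and hence
\begin{align}\label{eq:exact}
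\ell_k=a_k=G_k\cos\theta_k,\quad G_{k+1}=G_k\sin\theta_k,\quad\tan\theta_{k+1}=\frac{2X_k^2}{1+X_k^2}\tan\theta_k.
\end{align}
As $\Lambda\to\infty$, each pair $(G_k,\theta_k)$ therefore converges to a pair $(G_k^\circ,\theta_k^\circ)$ with
\[
\tan\theta_k^\circ=2^{k-1}\tan\theta_1,\qquad G^\circ_{k+1}=G^\circ_k\sin\theta^\circ_k.
\]
The sequence $G_k^\circ$ decreases to a positive limit $G^\circ$, and the positive numbers $G_k^\circ\cos\theta_k^\circ$ tend to zero. For $c_2=0$, we have $\phi_*\leq1/2<\phi$. Take $\bar a$ from Proposition \ref{prop:trap} with $E=(G^\circ)^2/4$, and fix $j$ with $G_j^\circ\cos\theta_j^\circ<\bar a$. The hypotheses of that proposition then hold at index $j$ for all large $\Lambda$.
\end{proof}

The trap is explicit in case (ii), since \eqref{eq:exact} gives
\[
\frac{1}{X_{k+1}^2}=\left(\frac{2X_k}{1+X_k^2}\right)^2+\frac{4}{\Lambda^2G_{k+1}^2}.
\]
Without the last term, this is Heron's iteration $X\mapsto(X+1/X)/2$, whose attracting fixed point corresponds to the step length $2/\Lambda$.

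Formula \eqref{eq:HS} is also the direction of the Riemannian Hestenes--Stiefel, Polak--Ribi\`ere--Polyak, and Hager--Zhang methods with exact line search, when \eqref{eq:cayley} transports both the direction and the gradient. Case (ii) therefore applies to these methods as well. By contrast, with the identity transport, their linear rate is bounded in terms of the condition number alone \cite{dasgupta2023}.

The lower bound can also be stated for one fixed transport. Replace $f$ by $\Lambda^2f(\cdot/\Lambda)$, $x_0$ by $\Lambda x_0$, and $\mathcal{T}^\Lambda$ by $\mathcal{T}^1$. This multiplies the iterates by $\Lambda$ and $\Delta$ by $\Lambda^2$, and it preserves $\mathcal{F}_L$. On the resulting problems, a member with $\phi>\phi_*$ needs $\Omega(\Delta)$ iterations to reach $f-f_*\leq1$. By Theorem \ref{thm:stable}, every member with $\phi<\phi_*$ needs only $O(\log\Delta)$.

\section{Conclusion}\label{sec:conclusion}
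We studied the modified memoryless spectral-scaling Broyden family with constant $0<\phi<4$ and $0\leq\xi<1$, for linear nonexpansive maps that are exact on the search direction. The curve $\Psi=1$ separates the transport errors that the method always tolerates from those that can destroy convergence. The value $\phi_*$ is the largest Broyden parameter for which the method converges with every such map. Below it, the complexity bound does not depend on the map. Above it, the worst-case cost of a transport with error rate $\Lambda$ has exact order $\Lambda^2$.

These are worst-case results, and they do not assert that the transports in common use are slow. We have not determined the complexity at $\phi=\phi_*$, or the behavior on the curve $\Psi=1$ beyond the two cases of Theorem \ref{thm:boundary}. Expansive maps, nonlinear maps, and varying $\phi_k$ and $\xi_k$ also remain open.

\begin{thebibliography}{99}
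\bibitem{absil2008} P.-A. Absil, R. Mahony, and R. Sepulchre. \emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.
\bibitem{boumal2019} N. Boumal, P.-A. Absil, and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. \emph{IMA J. Numer. Anal.}, 39:1--33, 2019.
\bibitem{cartan1922} \'E. Cartan. Sur une g\'en\'eralisation de la notion de courbure de Riemann et les espaces \`a torsion. \emph{C. R. Acad. Sci. Paris}, 174:593--595, 1922.
\bibitem{criscitiello2023} C. Criscitiello and N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. In \emph{Conference on Learning Theory}, PMLR 195, 2023.
\bibitem{dasgupta2023} S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.
\bibitem{diao2026} R. Diao. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.
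\bibitem{gilbert1992} J. C. Gilbert and J. Nocedal. Global convergence properties of conjugate gradient methods for optimization. \emph{SIAM J. Optim.}, 2:21--42, 1992.
\bibitem{huang2015} W. Huang, K. A. Gallivan, and P.-A. Absil. A Broyden class of quasi-Newton methods for Riemannian optimization. \emph{SIAM J. Optim.}, 25:1660--1685, 2015.
\bibitem{kou2015} C. X. Kou and Y. H. Dai. A modified self-scaling memoryless Broyden--Fletcher--Goldfarb--Shanno method for unconstrained optimization. \emph{J. Optim. Theory Appl.}, 165:209--224, 2015.
\bibitem{kuruzov2026} I. Kuruzov, I. Dorofeev, and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.
\bibitem{li2001} D.-H. Li and M. Fukushima. A modified BFGS method and its global convergence in nonconvex minimization. \emph{J. Comput. Appl. Math.}, 129:15--35, 2001.
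\bibitem{nakayama2018} S. Nakayama. A hybrid method of three-term conjugate gradient method and memoryless quasi-Newton method for unconstrained optimization. \emph{SUT J. Math.}, 54:79--98, 2018.
\bibitem{narushima2023} Y. Narushima, S. Nakayama, M. Takemura, and H. Yabe. Memoryless quasi-Newton methods based on the spectral-scaling Broyden family for Riemannian optimization. \emph{J. Optim. Theory Appl.}, 197:639--664, 2023.
\bibitem{powell1977} M. J. D. Powell. Restart procedures for the conjugate gradient method. \emph{Math. Program.}, 12:241--254, 1977.
\bibitem{powell1984} M. J. D. Powell. Nonconvex minimization calculations and the conjugate gradient method. In \emph{Numerical Analysis}, Lecture Notes in Math.\ 1066, pages 122--141. Springer, 1984.
\bibitem{sakai2023} H. Sakai and H. Iiduka. Modified memoryless spectral-scaling Broyden family on Riemannian manifolds. arXiv:2307.08986, 2023.
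\bibitem{sato2022} H. Sato. Riemannian conjugate gradient methods: General framework and specific algorithms with convergence analyses. \emph{SIAM J. Optim.}, 32:2690--2717, 2022.
\bibitem{shanno1978} D. F. Shanno. Conjugate gradient methods with inexact searches. \emph{Math. Oper. Res.}, 3:244--256, 1978.
\bibitem{zhu2020} X. Zhu and H. Sato. Riemannian conjugate gradient methods with inverse retraction. \emph{Comput. Optim. Appl.}, 77:779--810, 2020.
\end{thebibliography}

\end{document}
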